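# The exact threshold of Tian's iterative algorithm for nonlinear planar mappings and superposition operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider Tian's algorithm $x_{n+1}=\lambda_n\gamma g(x_n)+(I-\lambda_n\mu F)Tx_n$ in a real Hilbert space, with the usual conditions on the steps. If $\mu\eta/\gamma$ exceeds the Lipschitz constant $L$ of $g$, it converges for every nonexpansive $T$ with a fixed point and every Lipschitzian $\eta$-strongly monotone $F$. We ask which number $\theta(g)$ should replace $L$ for a given nonlinear $g$. We determine $\theta(g)$ for all Lipschitzian mappings of the plane and all Lipschitzian superposition operators on vector-valued $L^2$ spaces over a nonatomic measure. It is the larger of the one-sided Lipschitz constant of $g$ and a constant computed on regular polygons. An example shows that it can exceed the thresholds of all the derivatives of $g$. In an arbitrary Hilbert space we prove the optimal bounds $L/2\le\theta(g)\le L$.

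**Key–Words:** Variational inequalities, Viscosity approximation, Hybrid steepest-descent method, Nonexpansive mappings, Sharp threshold

## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $T:H\to H$ is nonexpansive with $Fix(T)\neq\emptyset$. Given $G:H\to H$, we seek $x^*\in Fix(T)$ with

$$\langle Gx^*,x-x^*\rangle\ge0,\quad\forall x\in Fix(T).\tag{1}$$

The explicit methods for this problem use positive steps $\lambda_n$ such that

(i) $\lambda_n\to0$,

(ii) $\sum\lambda_n=\infty$,

(iii) $\sum|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_n/\lambda_{n+1}\to1$.

The basic result concerns Yamada's hybrid steepest-descent method.

**Theorem 1** ([1, 2]) *If $G$ is Lipschitzian and strongly monotone and (i)–(iii) hold, then (1) has a unique solution, and every sequence satisfying*

$$z_{n+1}=(I-\lambda_nG)Tz_n\tag{2}$$

*converges strongly to it.*

Tian [3] combined (2) with the viscosity methods of Moudafi [4] and of Marino and Xu [5]. For $G=\mu F-\gamma g$, the algorithm is

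$$x_{n+1}=\lambda_n\gamma g(x_n)+(I-\lambda_n\mu F)Tx_n.\tag{3}$$

**Theorem 2** ([3], [6, Theorem 10]) *Suppose that $F$ is $\kappa$-Lipschitzian and $\eta$-strongly monotone, $g$ is $L$-Lipschitzian, $\mu,\gamma>0$ and $\gamma L<\mu(\eta-\mu\kappa^2/2)$. Under (i)–(iii), the sequence (3) converges strongly to the solution of (1).*

Yang and He [6] proved this by showing that (3) follows (2) asymptotically. Now (2) needs only the strong monotonicity of $G$, whereas their comparison uses the full Lipschitz constant of $g$. This raises a question: *for a given nonlinear $g$, where exactly does the comparison break down?*

Replacing $F$ by $\mu F/\gamma$ and $\lambda_n$ by $\gamma\lambda_n$, we work with

$$x_{n+1}=\lambda_ng(x_n)+(I-\lambda_nF)Tx_n,\qquad G=F-g.\tag{4}$$

From now on $g$ is Lipschitzian, with least constant $L$. Call $\eta>0$ *safe* if, for every $T$ and every Lipschitzian $\eta$-strongly monotone $F$, problem (1) has exactly one solution and all sequences (4) with steps satisfying (i)–(iii) converge strongly to it. The *threshold* $\theta(g)$ is the infimum of the safe numbers. In the notation of (3), the dividing line is $\mu\eta=\gamma\theta(g)$. Theorem 2, with $\mu=\gamma$ small and the steps rescaled, gives $\theta(g)\le L$.

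Our answer involves two constants. The first is the one-sided Lipschitz constant

$$a(g)=\sup_{x\ne y}\frac{\langle gx-gy,x-y\rangle}{\|x-y\|^2}.$$

For the second, a *cycle* is a sequence $(y_k)_{k\in\mathbb Z}$ of period $m\ge2$ with $y_0,\dots,y_{m-1}$ distinct. Its *gain* is

$$\chi(y)=\min_{0<h<m}\frac{\sum_{k=0}^{m-1}\langle gy_{k+h}-gy_k,\;y_{k+h+1}-y_{k+1}\rangle}{\sum_{k=0}^{m-1}\|y_{k+h}-y_k\|^2}.\tag{5}$$

A cycle is a *regular polygon* if $\|y_{j+1}-y_{k+1}\|=\|y_j-y_k\|$ for all $j,k$. It need not lie in a plane. Let $\sigma(g)$ be the supremum of the gains of regular polygons. Our main result is the formula

$$\theta(g)=\max\{a(g),\sigma(g)\}.\tag{6}$$

We prove it for every Lipschitzian mapping of $\mathbb R^2$ (Theorem 10) and every Lipschitzian superposition operator over a nonatomic $\sigma$-finite measure (Theorem 12). If $a(g)<\eta<\sigma(g)$, then for suitable $T$ and $F$ the sequence (2) converges while (4) runs around a polygon.

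The inequality "$\ge$" in (6) holds for every $g$ on every Hilbert space. We do not know whether equality always holds, and we do not decide the case $\eta=\theta(g)$. Also, $\theta(g)$ is a worst case over $F$, so no necessity is claimed for one prescribed $F$.

The earlier extensions of (3) known to us keep a contraction-type hypothesis. Suzuki [7] allows Meir–Keeler contractions, and Ceng, Ansari and Yao [8] use a range of $\gamma L$ contained in $(0,\mu\eta)$. Colao et al. [9] treat $\gamma L<\mu\eta$ by applying hybrid steepest descent to the combined operator.

Three known ideas lie behind our proofs. Nonexpansive mappings act isometrically on their limit sets (Edelstein [10]). Nonnegative combinations of inequalities between different iterates are the multipliers of Zames and Falb [11]. Kharitenko and Scherer [12] used duality and periodic signals to show that such a multiplier test is exact for lifted linear systems in feedback with a slope-restricted nonlinearity. Theorem 12 is in the same spirit, but here the fixed object $g$ is nonlinear, so frequency-domain arguments are unavailable. Polygonal cycles also occur in the analysis of the heavy-ball method [13].

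Section 2 prepares the tools, Section 3 proves (6) in the two cases above, and Section 4 gives three extensions.

## 2 Preliminaries

The letter $C$ denotes constants that may change from line to line. We use the demiclosedness principle: if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$. In the next two lemmas, $s_n\ge0$, $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$.

**Lemma 3** ([14]) *If $s_{n+1}\le(1-\gamma_n)s_n+o(\gamma_n)+\zeta_n$ with $\sum|\zeta_n|<\infty$, then $s_n\to0$.*

**Lemma 4** ([15]) *Suppose that $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\xi_n$ and $s_{n+1}\le s_n-\zeta_n+o(1)$, where $\zeta_n\ge0$. If $\limsup_k\xi_{n_k}\le0$ along every subsequence with $\zeta_{n_k}\to0$, then $s_n\to0$.*

Repeated use of Lyapunov's convexity theorem [16, Theorem 5.5] gives the following.

**Lemma 5** *Let finitely many integrable real functions $f_i$ on a nonatomic $\sigma$-finite measure space be given, together with numbers $t_1,\dots,t_m\ge0$ of sum one. There is a measurable partition $A_1,\dots,A_m$ with $\int_{A_j}f_i=t_j\int f_i$ for all $i,j$.*

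We now define a constant which will bound $\theta(g)$ from above. For a tuple $y=(y_0,\dots,y_{p+1})$ in $H$, with $p\ge1$, put

$$D_{jk}=\|y_j-y_k\|^2,\qquad \Gamma_{jk}=\langle gy_j-gy_k,\;y_{j+1}-y_{k+1}\rangle .$$

Sums over $j,k$ run over $0\le j<k\le p$. The tuple is a *regular chain* if $y_0\ne y_1$ and $D_{j+1,k+1}=D_{jk}$ for all these pairs. In that case we write $D_h$ for $D_{j,j+h}$.

Let $\rho(g)$ be the infimum of the numbers $r$ for which there are $p$ and weights $c_{jk}\ge0$, with $c_{01}>0$, such that

$$\sum c_{jk}\Gamma_{jk}\le r\sum c_{jk}D_{jk}\quad\text{on all regular chains.}\tag{7}$$

**Lemma 6** *We have $a(g)\le\rho(g)\le L$.*

**Proof:** On a regular chain $|\Gamma_{jk}|\le LD_{jk}$, which gives the second inequality.

Suppose (7) holds. Fix $x\in H$ and a unit vector $e$, and put $\psi(t)=\langle g(x+te),e\rangle$. At a point $t$ where $\psi$ is differentiable, apply (7) to $y_k=x+(t+k\varepsilon)e$ and let $\varepsilon\to0$. This gives $\psi'(t)\le r$. Since $\psi$ is Lipschitzian, integration gives $a(g)\le r$. □

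**Lemma 7** *If $r>\rho(g)$, there are $p$, strictly positive weights $c_{jk}$ and $C_0>0$ such that every tuple, regular or not, satisfies*

$$\sum c_{jk}\Gamma_{jk}\le r\sum c_{jk}D_{jk}+C_0\sum c_{jk}|D_{jk}-D_{j+1,k+1}|.\tag{8}$$

**Proof:** Take $\rho(g)<r''<r'<r$ and weights satisfying (7) with $r''$. On regular chains $|\Gamma_{jk}|\le LD_{jk}$ and $D_{jk}\le p^2D_{01}$. Hence, after a small positive number is added to all the weights, (7) holds with $r'$. Fix these weights.

Suppose that, for each integer $i\ge1$, (8) fails with $C_0=i$ at a tuple $y^i$. Put $s_i=\max_k\|y^i_{k+1}-y^i_k\|>0$. All $\Gamma_{jk}$ and $D_{jk}$ are $O(s_i^2)$, so $D_{jk}-D_{j+1,k+1}=o(s_i^2)$.

The points $(y^i_k-y^i_0)/s_i$ lie in a subspace of dimension $d=\min\{p+1,\dim H\}$, which we identify isometrically with $\mathbb R^d$. Along a subsequence they converge to a regular chain with unit edges. Undoing the identifications and the scaling, we obtain regular chains in $H$ with edge length $s_i$, at distance $o(s_i)$ from $y^i$. Since $g$ is Lipschitzian, (7) gives, at $y^i$,

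$$\sum c_{jk}\Gamma_{jk}\le r'\sum c_{jk}D_{jk}+o(s_i^2),\qquad D_{01}=(1+o(1))s_i^2.$$

Thus (8) holds at $y^i$ for large $i$ in the subsequence, a contradiction. □

## 3 Iterative Algorithms

We first prove an upper and a lower bound for $\theta(g)$, both valid in every Hilbert space.

**Theorem 8** *Let $F$ be Lipschitzian and $\eta$-strongly monotone with $\eta>\rho(g)$, and assume (i)–(iii). Then (4) converges strongly to the unique solution of (1). If $\lambda_n=\alpha/(n+n_0)$ with $n_0>0$ and $\alpha(\eta-\rho(g))>1$, then also $\|x_n-Tx_n\|=O(1/n)$.*

For contractive viscosity mappings, a rate of this order is due to Sabach and Shtern [17].

**Proof:** Fix $0<\delta<\eta-\rho(g)$ and $r$ with $\rho(g)<r<\eta-\delta$. Take $p,c_{jk},C_0$ from Lemma 7. Boundedness of $(x_n)$ is not yet known, so we put

$$R_n=1+\max_{l\le n}\|x_l\|,\qquad \varepsilon_n=\lambda_n^2+\sum_{l=n}^{n+p-1}|\lambda_{l+1}-\lambda_l|,\qquad e_n=\varepsilon_nR_n.$$

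All the mappings are Lipschitzian, so $R_{n+1}\le CR_n$ and $\|x_{n+1}-Tx_n\|\le C\lambda_nR_n$. Consequently (4) gives

$$Tx_l=x_{l+1}+\lambda_n(Fx_{l+1}-gx_l)+O(e_n),\qquad n\le l\le n+p.\tag{9}$$

For the tuple $y_k=x_{n+k}$, define

$$v_n^2=\sum c_{jk}D_{jk},\qquad E_n=\sum c_{jk}|D_{jk}-D_{j+1,k+1}|.$$

For a pair $j<k$, write

$$d=y_j-y_k,\quad d'=y_{j+1}-y_{k+1},\quad f=Fy_{j+1}-Fy_{k+1}-(gy_j-gy_k).$$

By (9) and the nonexpansiveness of $T$,

$$\|d'+\lambda_nf\|\le\|d\|+Ce_n.\tag{10}$$

We have $\|f\|\le C(\|d\|+\|d'\|)$, and $\|d\|\le Cv_n$ because all weights are positive. So (10) implies $\|d'\|\le\|d\|+C(\lambda_nv_n+e_n)$ for large $n$. Applying $|t|=t+2\max\{-t,0\}$ to $t=\|d\|^2-\|d'\|^2$, we obtain

$$E_n\le v_n^2-v_{n+1}^2+C(\lambda_nv_n+e_n)(v_n+e_n).\tag{11}$$

Put $C_1=C_0+\eta$. Strong monotonicity, (8) and the bound $|v_{n+1}^2-v_n^2|\le E_n$ give

$$\sum c_{jk}\langle f,d'\rangle\ge\eta v_{n+1}^2-rv_n^2-C_0E_n\ge(\eta-r)v_n^2-C_1E_n.$$

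Square (10), sum with the weights, and insert this inequality and (11). The result is

$$(1+2C_1\lambda_n)(v_{n+1}^2-v_n^2)\le\big(-2(\eta-r)\lambda_n+C\lambda_n^2\big)v_n^2+Ce_n(v_n+e_n).$$

Since $\delta<\eta-r$, it follows for large $n$ that

$$v_{n+1}\le(1-\delta\lambda_n)v_n+C\varepsilon_nR_n.\tag{12}$$

By (i) and (iii), $\varepsilon_n$ is the sum of an $o(\lambda_n)$ term and a summable term. As $R_n$ is nondecreasing, Lemma 3 gives $v_n/R_n\to0$. Hence

$$\|x_n-Tx_n\|\le Cv_n+C\lambda_nR_n=o(R_n).\tag{13}$$

We finish with the comparison used in [6]. By Lemma 6, $G$ is $(\eta-\rho(g))$-strongly monotone. Thus a sequence (2) converges to $x^*$, and $I-\lambda_nG$ is a $(1-\delta\lambda_n)$-contraction for large $n$. Since

$$x_{n+1}=(I-\lambda_nG)Tx_n+\lambda_n(gx_n-gTx_n),$$

we have

$$\|x_{n+1}-z_{n+1}\|\le(1-\delta\lambda_n)\|x_n-z_n\|+L\lambda_n\|x_n-Tx_n\|.$$

By (13) and Lemma 3, $\|x_n-z_n\|=o(R_n)$. If $R_n$ were unbounded, this would fail at the infinitely many indices with $\|x_n\|=R_n-1$. So $R_n$ is bounded and $x_n\to x^*$.

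For the last assertion, choose $\delta$ with $\alpha\delta>1$. Then $\varepsilon_n=O(n^{-2})$, and induction in (12) gives $v_n=O(1/n)$. Now use (13). □

**Theorem 9** *Let $\eta>0$.*

*(a) If $\eta<a(g)$, there is a continuous affine $\eta$-strongly monotone $F$ for which (1), with $T=I$, has at least two solutions.*

*(b) Suppose a regular polygon $(y_k)$ has gain greater than $\eta$. Then there are a continuous affine $\eta$-strongly monotone $F$ and a nonexpansive $T$ with a fixed point such that, for all large $n_0$, the sequence (4) with $x_0=y_0$ and $\lambda_n=1/(n+n_0)$ satisfies $\|x_n-y_n\|=O(1/n)$. In particular, it does not converge weakly.*

**Proof:** (a) Choose $d=x-y\neq0$ such that $gx-gy=\eta'd+e$ with $\eta'>\eta$ and $e\perp d$. The operator $S=(\langle\cdot,d\rangle e-\langle\cdot,e\rangle d)/\|d\|^2$ is skew. The mapping $Fz=gy+(\eta'I+S)(z-y)$ agrees with $g$ at both $x$ and $y$.

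(b) Let $m$ be the period, and move the origin to the centroid of the polygon. Then $\langle y_j,y_k\rangle$ depends only on $|j-k|$. So there is an orthogonal operator $U$ with $Uy_k=y_{k+1}$ which is the identity on the orthogonal complement of $V=\operatorname{span}\{y_k\}$. Put

$$q=\frac1m\sum_{k=0}^{m-1}U^{-k-1}gy_k-\eta y_0.$$

After a shift of the summation index, the numerator in (5) becomes

$$\sum_k\langle gy_k,\,2y_{k+1}-y_{k+1+h}-y_{k+1-h}\rangle=m\langle q+\eta y_0,\,2y_0-y_h-y_{-h}\rangle.\tag{14}$$

The denominator is $m\langle y_0,2y_0-y_h-y_{-h}\rangle$. The hypothesis therefore says that $\langle q,2y_0-y_h-y_{-h}\rangle>0$ for $0<h<m$.

Write the projection of $q$ onto $V$ as $\sum_k\alpha_ky_k$, and let $Q$ be the convex hull of the polygon. Define

$$S=\tfrac12\sum_k\alpha_k(U^k-U^{-k}),\qquad F=\eta I+S,\qquad T=UP_Q,$$

where $P_Q$ is the metric projection. Then $S$ is skew, $T0=0$, and $U$ commutes with $F$ and $P_Q$.

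The projection of $\nu=q-Sy_0$ onto $V$ is $\frac12\sum_k\alpha_k(y_k+y_{-k})$. Hence

$$\langle\nu,y_0-y_h\rangle=\tfrac12\langle q,2y_0-y_h-y_{-h}\rangle>0,\qquad 0<h<m.$$

Taking convex combinations, we find $\tau>0$ such that

$$\langle\nu,y_0-w\rangle\ge\tau\|y_0-w\|,\qquad w\in Q.\tag{15}$$

The constants below are independent of $n_0\ge2L+1$. From

$$\operatorname{dist}(x_{n+1},Q)\le\lambda_n\big(C+L\operatorname{dist}(x_n,Q)\big)$$

we get $\operatorname{dist}(x_n,Q)\le C\lambda_n$. Put $w_n=U^{-n}P_Qx_n$ and $t_n=\|w_n-y_0\|$. Then $\|x_n-y_n\|\le t_n+C\lambda_n$, and

$$w_{n+1}=P_Q(w_n+\lambda_nb_n),\qquad b_n=U^{-n-1}gx_n-Fw_n.$$

The vectors $b_n$ are bounded. For $n\le k<n+m$ we thus have $w_k=w_n+O(\lambda_n)$ and $\lambda_k=\lambda_n+O(\lambda_n^2)$. Moreover,

$$\sum_{k=n}^{n+m-1}b_k=m\nu+O(t_n+\lambda_n).$$

Sum the inequalities $t_{k+1}^2\le t_k^2+2\lambda_k\langle b_k,w_k-y_0\rangle+C\lambda_k^2$ over these $k$. By (15), there is a fixed $C_2$ with

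$$t_{n+m}^2\le t_n^2-2m\tau\lambda_nt_n+C_2\lambda_nt_n^2+C_2\lambda_n^2.$$

Choose $K$ with $\max\{C_2,\,K^2-m\tau K+C_2\}\le K^2-1$. Then take $n_0$ so large that $C_2K\lambda_0\le m\tau$ and $(K^2-1)\lambda_n^2\le K^2\lambda_{n+m}^2$ for all $n$. If $t_n\le K\lambda_n$, then

$$t_{n+m}^2\le t_n^2-m\tau\lambda_nt_n+C_2\lambda_n^2\le(K^2-1)\lambda_n^2\le K^2\lambda_{n+m}^2.$$

The middle inequality follows from convexity in $t_n\in[0,K\lambda_n]$. Since $t_0=0$, induction gives $t_n\le K\lambda_n$ for all multiples $n$ of $m$. Hence $t_n=O(\lambda_n)$ for all $n$. □

Write $b(g)=\max\{a(g),\sigma(g)\}$. Any two distinct points form a regular polygon, so

$$|\langle gx-gy,x-y\rangle|\le b(g)\|x-y\|^2.\tag{16}$$

In particular $b(g)\ge0$. Theorems 8 and 9 now give

$$b(g)\le\theta(g)\le\max\{\rho(g),0\}.\tag{17}$$

To prove (6), it remains to show $\rho(g)\le b(g)$. We begin with the plane, identified with $\mathbb C$.

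**Theorem 10** *For every Lipschitzian $g:\mathbb C\to\mathbb C$, we have $\theta(g)=\max\{a(g),\sigma(g)\}$, and*

$$\sigma(g)=\sup\ \operatorname{Re}\frac1{mv}\sum_{k=0}^{m-1}\omega^{-k-1}g(u+\omega^kv).\tag{18}$$

*The supremum is over $m\ge2$, primitive $m$-th roots of unity $\omega$, $u\in\mathbb C$ and $v\ne0$.*

**Proof:** The regular polygons of the plane are the sequences $u+\omega^kv$. By the left side of (14), the numerator and denominator in (5) both contain the factor $|1-\omega^h|^2$. After it is cancelled, the quotient equals the expression in (18) *for every* $h$. This proves (18).

Put $b=b(g)\in[0,L]$ and fix $\varepsilon\in(0,1)$. For a regular chain with $p=\ell+1$, set $\bar\Gamma_h=\ell^{-1}\sum_{k=0}^{\ell-1}\Gamma_{k,k+h}$ for $h=1,2$. We claim that, for a suitable $\ell$, every such chain satisfies

$$\bar\Gamma_1+\varepsilon^{-2}\bar\Gamma_2\le(b+L\varepsilon)(D_1+\varepsilon^{-2}D_2).\tag{19}$$

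This gives $\rho(g)\le b+L\varepsilon$, and the theorem follows. To prove the claim, extend the map $y_k\mapsto y_{k+1}$ to an isometry $W$ of the plane.

*Case 1: $W$ reverses orientation.* Then $W^2$ is a translation, so $\Gamma_{k,k+2}\le bD_2$ by (16). Writing $y_{k+1}-y_{k+2}=(y_{k+1}-y_k)+(y_k-y_{k+2})$ and using (16) again, we get

$$\Gamma_{k,k+1}\le bD_1+L\sqrt{D_1D_2}\le bD_1+L\varepsilon(D_1+\varepsilon^{-2}D_2).$$

These two bounds give (19).

*Case 2: $W\zeta=z\zeta+t$, with $|z-1|\le\varepsilon$ or $|z+1|\le\varepsilon$.* Then $y_{j+1}-y_{k+1}=z(y_j-y_k)$, and (16) gives $\Gamma_{jk}\le(b+L\varepsilon)D_{jk}$ for every pair.

*Case 3: $W\zeta=z\zeta+t$, with $|z\pm1|>\varepsilon$.* Now $y_k=u+z^kv$ and $D_1,D_2\ge\varepsilon^4|v|^2$. Let $K>2\pi/\varepsilon$ be an integer. Dirichlet's approximation theorem gives a primitive $m$-th root of unity $\omega$ with $m\le K$ and $|z-\omega|\le2\pi/(mK)$. Since $\omega\neq\pm1$, we have $m\ge3$.

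Any $m+3$ consecutive points of the chain lie within $4\pi|v|/K$ of consecutive vertices of a regular polygon with multiplier $\omega$. For that polygon, the quotients in (5) with $h=1,2$ are at most $b$. Split the indices $0,\dots,\ell-1$ into blocks of length $m$ and a remainder of fewer than $K$ terms. With an absolute constant $C$, we obtain

$$\bar\Gamma_h\le bD_h+CL|v|^2\Big(\frac1K+\frac K\ell\Big),\qquad h=1,2.$$

Choose $K$ and then $\ell$, depending only on $\varepsilon$, so that $C(1/K+K/\ell)\le\varepsilon^5$. This gives (19). □

For a real-linear mapping $g\zeta=\alpha\zeta+\beta\bar\zeta$, whose norm is $|\alpha|+|\beta|$, Theorem 10 reads

$$\theta(g)=\max\{|\alpha|,\ |\operatorname{Re}\alpha|+|\beta|\}.\tag{20}$$

The nonlinear threshold cannot be found by applying (20) to derivatives.

**Example 11** Let $g\zeta=i(M\zeta+|\operatorname{Im}\zeta|)$ with $M\ge1$. By (20), both linear pieces of $g$ have threshold $\sqrt{M^2+1/4}$, while $L=\sqrt{M^2+1/4}+1/2$. For all sufficiently large $M$,

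$$\theta(g)=M+\frac{\sqrt2-1}{4},$$

which lies strictly between these two numbers.

Indeed, $a(g)\le1$, and the expression in (18) equals $\operatorname{Re}\big(i\bar\omega(M+c)\big)$, where

$$c=\frac1m\sum_ke^{-it_k}\big(|s+\sin t_k|-|s|\big),\qquad e^{it_k}=\frac{\omega^kv}{|v|},\qquad s=\frac{\operatorname{Im}u}{|v|}.$$

We have $|c|\le1$. Also $|\operatorname{Re}c|\le2\pi/m$, because $\operatorname{Re}c$ is a Riemann mean of a $2$-Lipschitzian periodic function with integral zero. So the gain is at most $M+2\pi/m+1/(2M)$, which is less than $M+1/10$ when $m\ge100$ and $M\ge20$. For the finitely many $\omega\ne i$ with $m<100$, the gain is at most $M\operatorname{Re}(i\bar\omega)+1\le M$ once $M$ is large.

For $\omega=i$ the gain is $M+\operatorname{Re}c$, and we may take $t=t_0\in[0,\pi/2]$. The function $\operatorname{Re}c$ is odd in $s$, and for $s\ge0$ it equals

$$\tfrac12\big(\cos t\,\min\{s,\sin t\}-\sin t\,\min\{s,\cos t\}\big).$$

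Its modulus is largest at $s=\min\{\sin t,\cos t\}$. Its maximum is therefore $\max_t\frac12\sin t(\cos t-\sin t)=(\sqrt2-1)/4$, which exceeds $1/10$.

We turn to function spaces. Let $E$ be a real Hilbert space. A mapping $g$ of $L^2(\Omega;E)$ into itself is *local* if

$$g(1_Ax+1_{\Omega\setminus A}y)=1_Agx+1_{\Omega\setminus A}gy$$

for all $x,y$ and all measurable $A$. Every superposition operator $(gx)(s)=\varphi(s,x(s))$ is local.

**Theorem 12** *Let $\Omega$ be a nonatomic $\sigma$-finite measure space and let $g$ be a Lipschitzian local mapping of $H=L^2(\Omega;E)$. Then $\rho(g)\le b(g)$, and hence $\theta(g)=\max\{a(g),\sigma(g)\}$.*

**Proof:** It suffices to show that $a(g)<r<\rho(g)$ implies $\sigma(g)\ge r$. We first find long chains that nearly satisfy $\Gamma_{jk}\ge rD_{jk}$ for all pairs at once. We then close them into polygons.

*Step 1: long chains.* Fix $p$, and let $\mathcal N$ be the set of the vectors $\big((\Gamma_{jk}-rD_{jk})/D_1\big)_{j<k}$ of all regular chains. This set is bounded.

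It is also convex. Given regular chains $y,y'$ and $t\in(0,1)$, apply Lemma 5 to the integrands of all their quantities $D_{jk}$ and $\Gamma_{jk}$. By locality, we get a regular chain $1_Ay_k+1_{\Omega\setminus A}y_k'$ whose quantities are $tD_{jk}+(1-t)D'_{jk}$ and $t\Gamma_{jk}+(1-t)\Gamma'_{jk}$. As $t$ varies, its vector covers the open segment between the vectors of $y$ and $y'$.

Suppose $\mathcal N$ misses the open convex set $\{u:u_{jk}>-1/p\text{ for all }j<k\}$. Separation gives weights $c_{jk}\ge0$ of sum one with $\sum c_{jk}u_{jk}\le-1/p$ on $\mathcal N$. After a small increase of $c_{01}$, they satisfy (7). This contradicts $r<\rho(g)$. Hence, for each $p$, there is a regular chain with

$$\Gamma_{jk}\ge rD_{jk}-D_1/p,\qquad 0\le j<k\le p.\tag{21}$$

*Step 2: a uniform bound.* All edges of this chain have length $\sqrt{D_1}$, so

$$\Gamma_{jk}\le a(g)D_{jk}+2L\sqrt{D_{jk}D_1}.$$

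Put $\delta_h=D_h/D_1$. By (21), $(r-a(g))\delta_h\le2L\sqrt{\delta_h}+1$. Therefore $\delta_h\le B$ for $1\le h\le p$, with $B$ independent of $p$.

*Step 3: closing a chain.* Let $2\le m\le p$, and write $[k]$ for the residue of $k$ in $\{0,\dots,m-1\}$. Apply Lemma 5, with equal proportions $1/m$, to the integrands of all $\|y_i-y_j\|^2$ and $\langle gy_i-gy_j,y_k-y_l\rangle$. With the resulting partition, put

$$X_k=\sum_{j=0}^{m-1}1_{A_j}\,y_{[k+j]}.$$

For $0<h<m$ and every $k$,

$$\|X_{k+h}-X_k\|^2=\frac{D_1Z_h}{m},\qquad Z_h=(m-h)\delta_h+h\delta_{m-h}.$$

Thus $X$ is a regular polygon if all $Z_h$ are positive. Moreover,

$$\langle gX_{k+h}-gX_k,X_{k+h+1}-X_{k+1}\rangle=\frac1m\sum_{j=0}^{m-1}\langle gy_{[j+h]}-gy_j,\;y_{[j+h+1]}-y_{[j+1]}\rangle .$$

The $j$-th term equals $\Gamma_{j,[j+h]}$, except for two terms in which $y_0$ replaces $y_m$. Each replacement changes the term by at most $LD_1\sqrt{B\delta_m}$. So (21) gives

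$$\chi(X)\ge r-\frac{m/p+2L\sqrt{B\delta_m}}{\min_{0<h<m}Z_h}.\tag{22}$$

*Step 4: the choice of the period.* By Step 2 and a diagonal argument, we may let $p\to\infty$ along a subsequence on which each $\delta_h$ has a limit $\delta_h^*$. Note that $\delta_1^*=1$.

Suppose first that some limit vanishes, and let $m\geq2$ be the least index with $\delta_m^*=0$. For this fixed $m$, the numerator in (22) tends to zero and the denominator has a positive limit.

Suppose next that all limits are positive. The triangle inequality gives $\sqrt{\delta_{p-1}}+\sqrt{\delta_p}\ge1$, so we can choose $m\in\{p-1,p\}$ with $\delta_m\ge1/4$. It also gives $\delta_h+\delta_{m-h}\ge\delta_m/2\ge1/8$. Hence

$$Z_h=Z_{m-h}\ge\max\{h/8,\ m\delta_h/2\},\qquad 1\le h\le m/2.$$

The first bound is large for large $h$, and the second tends to infinity for each fixed $h$. Thus $\min_hZ_h\to\infty$, while the numerator in (22) is at most $1+2LB$.

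In both cases the fraction in (22) tends to zero. Therefore $\sigma(g)\ge r$. □

## 4 Extensions

Our first extension gives the dimension-free threshold of an arbitrary Lipschitzian mapping acting coordinatewise.

**Theorem 13** *Let $\varphi$ be a Lipschitzian self-mapping of a real Hilbert space $E\neq\{0\}$, and let $\varphi_d$ act as $\varphi$ on each coordinate of $E^d$. Then $\sup_d\theta(\varphi_d)$ is the larger of $a(\varphi)$ and the supremum of the gains of all cycles, regular or not, in all the spaces $E^d$.*

**Proof:** If $y$ is a cycle of period $m$ in $E^d$, then $(y_k,\dots,y_{k+m-1})_k$ is a regular polygon in $E^{md}$ with the same gain. So Theorem 9 gives the lower bound.

Let $g$ be the superposition operator of $\varphi$ on $L^2(0,1;E)$. Identify $E^d$ with the step functions on $d$ equal intervals; this multiplies all inner products by the same factor. Then $\rho(\varphi_d)\le\rho(g)\le b(g)$ by Theorem 12, so $\theta(\varphi_d)\le b(g)$. We have $a(g)=a(\varphi)$. Finally, the gain is continuous in the vertices, so the gain of any polygon in $L^2$ is a limit of gains of cycles of such step functions. □

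The second extension measures how far the range in Theorem 2 can be enlarged.

**Theorem 14** *For every Lipschitzian $g$ on any real Hilbert space, $L/2\le\theta(g)\le L$. The upper bound is attained by $g=-LI$. The lower bound is attained by every Lipschitzian mapping of the form $g(x',x'')=(\psi(x''),0)$ on $H'\oplus H''$.*

**Proof:** The upper bound follows from (17) and Lemma 6. If $g=-LI$ or $\dim H=1$, then (16) and (17) give $\theta(g)=L$.

Let $\dim H\geq2$ and $x\ne y$, and take a plane $V$ containing $y-x$ and $gy-gx$. By Rademacher's theorem, the mapping $\zeta\mapsto P_Vg(x+\zeta)$ of $V$ has, for any $\varepsilon>0$, a derivative $\alpha\zeta+\beta\bar\zeta$ at some point with

$$|\alpha|+|\beta|\ge\frac{\|gx-gy\|}{\|x-y\|}-\varepsilon.$$

Shrink pairs of points and regular polygons to that point. By (20), $b(g)\ge\max\{|\alpha|,|\beta|\}$. Hence $\theta(g)\ge L/2$.

For the last assertion, write the edges of a regular chain as $y_{k+1}-y_k=(d_k',d_k'')$. Then

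$$\sum_{k=1}^p\Gamma_{k-1,k}\le L\sum_{k=1}^p\|d_{k-1}''\|\,\|d_k'\|\le\frac L2(p+1)D_1.$$

Letting $p\to\infty$ gives $\rho(g)\le L/2$. □

Finally, the polygons cause no obstruction for the relaxed products of Zhou and Wang [18]. The next result removes the restriction on the Lipschitz constant of $g$ from [6, Theorems 12 and 13].

**Theorem 15** *Let $T_1,\dots,T_N$ be nonexpansive with a common fixed point. Put $T_i^n=(1-\beta_n^i)I+\beta_n^iT_i$, where $\beta_n^i\in[\beta_*,\beta^*]\subset(0,1)$. Suppose that $F$ and $g$ are Lipschitzian, $G=F-g$ is strongly monotone, and (i), (ii) hold. Then*

$$x_{n+1}=\lambda_ng(x_n)+(I-\lambda_nF)T_N^n\cdots T_1^nx_n$$

*converges strongly to the solution $x^*$ of the variational inequality for $G$ on $\bigcap_iFix(T_i)$.*

Thus $\eta>a(g)$ suffices for this algorithm. By Theorem 9(a), no positive $\eta<a(g)$ does.

**Proof:** Let $\delta$ be a strong monotonicity constant of $G$. Put $\beta=\beta_*(1-\beta^*)$, $s_n=\|x_n-x^*\|^2$, $u_n=T_N^n\cdots T_1^nx_n$ and

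$$\Delta_n^2=\sum_{i=1}^N\|(I-T_i)T_{i-1}^n\cdots T_1^nx_n\|^2.$$

The identity for the squared norm of a convex combination gives $\|u_n-x^*\|^2\le s_n-\beta\Delta_n^2$. The triangle inequality gives $\|x_n-u_n\|+\max_i\|x_n-T_ix_n\|\le C\Delta_n$.

Expanding $x_{n+1}=u_n-\lambda_nGu_n+\lambda_n(gx_n-gu_n)$, we get

$$s_{n+1}\le(1-2\delta\lambda_n)\|u_n-x^*\|^2+2\lambda_n\langle Gx^*,x^*-u_n\rangle+C\lambda_n\Delta_n\sqrt{s_n}+C\lambda_n^2(1+s_n).$$

By Young's inequality, for large $n$,

$$s_{n+1}\le(1-\delta\lambda_n)s_n-\frac\beta2\Delta_n^2+\lambda_n\big(2\langle Gx^*,x^*-u_n\rangle+C\lambda_n\big).$$

The last bracket is at most $\delta s_n/2+C$, so $(s_n)$ is bounded. If $\Delta_{n_k}\to0$, demiclosedness shows that all weak cluster points of $(u_{n_k})$ are common fixed points. The bracket then has nonpositive upper limit along $(n_k)$. Lemma 4 gives $s_n\to0$. □

## References

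[1] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, 2001, pp. 473–504.

[2] H. K. Xu, T. H. Kim, Convergence of hybrid steepest-descent methods for variational inequalities, *J. Optim. Theory Appl.*, 119, (2003), pp. 185–201.

[3] M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, 73, (2010), pp. 689–694.

[4] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, 241, (2000), pp. 46–55.

[5] G. Marino, H. K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, 318, (2006), pp. 43–52.

[6] C. Yang, S. He, *Convergence of explicit iterative algorithms for solving a class of variational inequalities*.

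[7] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, 325, (2007), pp. 342–352.

[8] L. C. Ceng, Q. H. Ansari, J. C. Yao, Some iterative methods for finding fixed points and for solving constrained convex minimization problems, *Nonlinear Anal.*, 74, (2011), pp. 5286–5302.

[9] V. Colao, L. Leuştean, G. López, V. Martín-Márquez, Alternative iterative methods for nonexpansive mappings, rates of convergence and applications, arXiv:0905.4836.

[10] M. Edelstein, On non-expansive mappings of Banach spaces, *Proc. Cambridge Philos. Soc.*, 60, (1964), pp. 439–447.

[11] G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control*, 6, (1968), pp. 89–108.

[12] A. Kharitenko, C. W. Scherer, On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities, arXiv:2210.14992.

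[13] B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[14] H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, 66, (2002), pp. 240–256.

[15] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, (2013), Article ID 942315.

[16] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[17] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, 27, (2017), pp. 640–660.

[18] H. Y. Zhou, P. Y. Wang, A simpler explicit iterative algorithm for a class of variational inequalities in Hilbert spaces, *J. Optim. Theory Appl.*, DOI 10.1007/s10957-013-0470-x.
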